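# How often does the EM algorithm for asymmetric Laplace cluster-weighted models collapse onto an observation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the shifted asymmetric Laplace (SAL) cluster-weighted model (SALCWM) is infinite whenever a multivariate location or regression surface passes through an observation. The limiting probability that the expectation-maximization (EM) algorithm collapses onto such a singularity is determined here. The model has $G$ components, $d_X\ge2$ covariates and $d_Y\ge2$ responses. All parameters are updated, starting from a randomly perturbed $\sqrt n$-consistent estimate. The probability of collapse tends to $1-e^{-N}$, where $N=G[(1+d_X)1\{d_Y=2\}+1\{d_X=2\}]$, whatever the skewness, scale, weights and overlap of the components. Collapse therefore disappears in dimensions three and higher but persists in dimension two, where the singularity is weakest. For a single bivariate SAL distribution the limit is $1-1/e$. The limiting laws of the time of collapse and of the number of restarts needed to avoid it are also obtained.

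## 1. Introduction

Cluster-weighted models describe heterogeneous regression data by giving each cluster its own regression and its own covariate distribution. To allow for skewness, Otto et al. (2025) take both to be SAL, building on the mixtures of Franczak et al. (2014).

In two or more dimensions, however, the SAL density is infinite at its location. Franczak et al. (2014) observed that EM iterates tend to an observation, and proposed freezing the location when this happens. Otto et al. (2025) apply this safeguard to both locations and regression coefficients. Fang et al. (2023) showed by simulation that it can harm parameter recovery, and developed a Bayesian alternative. For the wider variance gamma family, Nitithumbundit and Chan (2015) bound the E-step weights.

The closest theory concerns other estimators or other singularities. Podgórski and Wallin (2015) proved consistency and super-efficiency of a leave-one-out likelihood estimator for univariate unbounded densities; see also Nitithumbundit and Chan (2016). For Gaussian mixtures, Biernacki and Chrétien (2003) showed that degenerate solutions have a domain of attraction in which EM converges very quickly. To our knowledge, the probability of collapse has not been determined for any multivariate SAL model.

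It is natural to ask whether collapse is merely a consequence of small samples and poor starting values. We show that the answer depends only on the dimensions. With a large sample and a good start, the power singularities of dimensions three and higher are avoided. The logarithmic singularity of dimension two is not: each row of a bivariate coefficient matrix multiplies the limiting probability of avoiding collapse by $1/e$.

The proof borrows an idea from gravitational allocation, where the volume absorbed by the poles of a gradient flow is computed from its divergence (Nazarov et al., 2007; Chatterjee et al., 2010). Here the dynamics are discrete and coupled to the other parameters, and they are exposed to the poles for a limited time, which must be identified.

Section 2 recalls the model and the algorithm. Section 3 states the results, Section 4 evaluates them for some designs, and Section 5 discusses their scope. The proofs are in Appendix A.

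## 2. Required background

### 2.1. Shifted asymmetric Laplace distribution

A $d$-variate SAL vector with location zero is $V\alpha+\sqrt V\,\mathcal N_d(0,\Sigma)$, where $V\sim\mathrm{Exp}(1)$ is independent of the normal vector. Its density is

$$
f(r;\Sigma,\alpha)=\frac{2e^{r^\top\Sigma^{-1}\alpha}}{(2\pi)^{d/2}|\Sigma|^{1/2}}\Big(\frac\gamma t\Big)^{\nu}K_\nu(\gamma t),
$$

where $t^2=r^\top\Sigma^{-1}r$, $\gamma^2=2+\alpha^\top\Sigma^{-1}\alpha$, $\nu=d/2-1$, and $K_\nu$ is the modified Bessel function. The E-step uses

$$
w=\mathrm E(V^{-1}\mid r)=\frac{\omega(\gamma t)}{t^2},\qquad \omega(s)=\frac{sK_{\nu+1}(s)}{K_\nu(s)},\qquad v=\mathrm E(V\mid r)=\frac{tK_{\nu-1}(\gamma t)}{\gamma K_\nu(\gamma t)}.
$$

### 2.2. The SALCWM and its EM algorithm

With $x^*=(1,x^\top)^\top$, the SALCWM has density

$$
\sum_{g=1}^G\pi_g\,f(y-\beta_g^\top x^*;\Sigma_{Y|g},\alpha_{Y|g})\,f(x-\mu_{X|g};\Sigma_{X|g},\alpha_{X|g}).
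$$

Let $\theta$ be the vector of free parameters. We call each of the $2G$ SAL factors a *block*. Block $b$ has a dimension $d_b$, a regressor $x_b$, a coefficient matrix $B_b$ and a residual $r_b$. These are $(d_Y,X^*,\beta_g,Y-\beta_g^\top X^*)$ for a response block and $(d_X,1,\mu_{X|g}^\top,X-\mu_{X|g})$ for a covariate block.

Let $\tau_{ig}$ be the current posterior probability that observation $i$ belongs to component $g$. For a block of that component, write $\langle a\rangle=n^{-1}\sum_i\tau_{ig}a_i$ and

$$
W=\langle wxx^\top\rangle-\frac{\langle x\rangle\langle x\rangle^\top}{\langle v\rangle},\qquad
S=\langle wxr^\top\rangle-\frac{\langle x\rangle\langle r\rangle^\top}{\langle v\rangle},\qquad \Delta=W^{-1}S.
$$

Exact maximization of the $Q$-function of Otto et al. (2025, Section 5.2) gives $\pi_g^+=\langle1\rangle$ and

$$
B^+=B+\Delta,\qquad
\alpha^+=\frac{\langle r\rangle-\Delta^\top\langle x\rangle}{\langle v\rangle},\qquad
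\Sigma^+=\frac{\langle wrr^\top\rangle-\langle r\rangle\langle r\rangle^\top/\langle v\rangle-S^\top\Delta}{\langle1\rangle}.\tag{1}
$$

### 2.3. Collapse

The safeguard is triggered when a residual falls below a tolerance. Near the true parameter, a fixed tolerance triggers it immediately once $n$ is large. We therefore use the tolerance $n^{-A}$, for any fixed $A>1/2$, and define

$$
T_n=\inf\{k:\ |r_b|<n^{-A}\text{ at iteration }k,\text{ for some block and observation}\}.
$$

A run *collapses* if $T_n<\infty$. No other stopping rule is imposed.

## 3. Probability of collapse

The data are independent draws from a SALCWM with parameter $\theta^\circ$ and $d_X,d_Y\ge2$. We assume that the weights are positive, the scale matrices are positive definite, the $\mu_{X|g}$ are pairwise distinct, and the $\beta_g$ are pairwise distinct. Put

$$
N=G\big[(1+d_X)\,1\{d_Y=2\}+1\{d_X=2\}\big].
$$

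**Proposition 1.** *Let $\tilde\theta_n=\theta^\circ+O_P(n^{-1/2})$ be any estimator. Let $Z$ be independent of the data and have a fixed Lebesgue density. Start the EM algorithm at $\theta^{(0)}=\tilde\theta_n+Z/\sqrt n$.*

*There is an estimator $\hat\theta_n=\theta^\circ+O_P(n^{-1/2})$, not depending on the start, which is a finite local maximum of the likelihood with probability tending to one, and for which*

$$
P(T_n<\infty)\to1-e^{-N},\qquad P(T_n=\infty,\ \theta^{(k)}\to\hat\theta_n)\to e^{-N}.
$$

*Moreover, for every $t>0$,*

$$
P(T_n>t\log n)\to\exp\{-N\min(2t,1)\}.
$$

*The corresponding conditional probabilities given the data converge in probability to the same limits.*

*Proof.* See Appendix A. ∎

Thus the risk is spread evenly over the first $\frac12\log n$ iterations and then ceases. The conditional statement shows that the risk is not confined to exceptional samples. It also determines the effect of restarting.

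**Proposition 2.** *If the algorithm is restarted on the same data with independent copies of $Z$, the index of the first run that does not collapse converges in law to a geometric variable with mean $e^N$. That run converges to $\hat\theta_n$ with probability tending to one.*

*Proof.* Given the data, the runs are independent and identically distributed. Apply the conditional part of Proposition 1 and bounded convergence. ∎

### 3.1. Comparison between dimension two and higher dimensions

The following is an informal guide to the proof. Put $\ell=\frac12\log n$ and $L=\log\ell$, and measure coefficients in units of $(n\ell)^{-1/2}$.

When $d_b\ge3$, each iteration multiplies the error by about $2/d_b$. The iterates jump over the few nearby singularities.

When $d_b=2$, the factor is about $1-L/(2\ell)$. The iterates follow a flow with time step $1/(2\ell)$ and contraction rate $L$, through singularities spaced at distances of order one. Travelling from distance $\sqrt\ell=e^{L/2}$ to distance one takes time $1/2$. The singularities absorb volume at a rate equal to the number of bivariate coefficients, which is $2N$. The surviving fraction is therefore $e^{-N}$.

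## 4. Application

Table 1 evaluates Proposition 1 for some designs. When $G=1$ the two blocks are updated separately, so the second row also gives the limit $1-1/e$ for fitting one bivariate SAL distribution.

**Table 1.** Limiting probability of collapse.

| $G$ | $d_X$ | $d_Y$ | $N$ | $1-e^{-N}$ |
|---|---|---|---|---|
| any | $\ge3$ | $\ge3$ | 0 | 0 |
| 1 | 2 | $\ge3$ | 1 | 0.632 |
| 1 | 2 | 2 | 4 | 0.982 |
| 2 | 4 | 2 | 10 | 0.99995 |

The last row is the design used by Otto et al. (2025) for the Australian Institute of Sport data. In the limit, about 22,000 starts would be needed on average for one run to avoid the safeguard. With a third response, one start would suffice. These are not predictions for their sample of size 202, since our error bounds decay only as powers of $\log\log n$.

## 5. Discussion

For bivariate SAL blocks, neither more data nor a $\sqrt n$-consistent start removes the infinite likelihood problem. A consistent, attracting local maximum exists, but in the limit EM reaches it without collapse from only a fraction $e^{-N}$ of the nearby starting values.

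The results do not cover starts at a fixed distance from the truth, univariate blocks, or the iterations after the safeguard is triggered. We expect the same law for the contaminated SALCWM, whose singularities have the same form, but have not proved it.

## Appendix A. Proofs

### A.1. Notation and preliminary bounds

Put $p=2N$, $\Xi=1+|X|+|Y|$ and

$$
\ell=\tfrac12\log n,\quad L=\log\ell,\quad \sigma=\sqrt{n\ell},\quad h=\frac1{2\ell},\quad \kappa=L^{2/5},\quad\rho=\frac{\kappa}{\sqrt\ell},\quad a_n=\frac{\ell^4}{\sqrt n}.
$$

For random quantities, $\lesssim$, $O$ and $o$ are meant in probability, uniformly over the stated range. "W.h.p." means with probability tending to one. A quantity is *negligible* if it is $O(\ell^C/\sqrt n)$ for some $C$. Blocks with $d_b=2$ are *slow*, and the others are *fast*.

Let $\mathrm E_g$ denote expectation under component $g$. Write $e_b$ and $\tau_g^\circ$ for $r_b$ and $\tau_g$ at $\theta^\circ$, so that $\mathrm E[\tau_g^\circ\,\cdot\,]=\pi_g^\circ\mathrm E_g[\,\cdot\,]$. The updates (1) are linearly equivariant. Hence, in each block $b$ of component $g$, we may take

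$$
\Sigma_b^\circ=I,\qquad \pi_g^\circ\,\mathrm E_g[x_bx_b^\top]=I.
$$

This changes residual norms only by bounded factors, and $1\lesssim|x_b|\lesssim\Xi$. Under component $g$, $e_b$ is independent of $x_b$.

The Bessel recurrences give $s\omega'=\omega^2-(d-2)\omega-s^2$. As $t=|r|\to0$,

$$
\begin{aligned}
d=2:&\quad f=\pi^{-1}\{\log(1/t)+O(1)\},&&\omega=1/\{\log(1/t)+O(1)\},\\
d\ge3:&\quad f=c\,t^{2-d}\{1+O(t)\},&&\omega=d-2+O(t).
\end{aligned}\tag{2}
$$

The density $f$ is radial up to the factor $e^{\alpha^\top r}=1+O(t)$, and the spherical mean of $\nabla_r(wr)$ is $(\omega^2-\gamma^2t^2)I/(dt^2)$. Integrating over $|r|>a_n$ in polar coordinates gives, with $c_b>0$,

$$
\begin{array}{c|ccc}
&\int wf&\int\nabla_r(wr)f&\int w^2|r|^2f\\ \hline
d=2&2\ell+O(L)&LI+O(1)&O(L)\\
d\ge3&c_b\ell+O(L)&(1-2/d)c_b\ell I+O(L)&O(\ell).
\end{array}\tag{3}
$$

By symmetry, for any bounded radial function $\chi$,

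$$
\int_{|r|\le a_n}\chi\,wr\,f=O(a_n^2).\tag{4}
$$

Call $\langle wxr^\top\rangle$ and $\langle wxx^\top\rangle$ the *singular* averages, and the other averages in (1) *regular*. The parameters other than the $B_b$ are also called *regular*. The same Bessel formulas give the following rule near $\theta^\circ$.

**(R)** The summands of the regular averages, of $\langle wxr^\top\rangle$ and of $\langle wxx^\top\rangle$ are bounded by $C\Xi^C$ times $1$, $1+|r_b|^{-1}$ and $1+|r_b|^{-2}$, respectively. Up to order two, each derivative in $B_c$ multiplies the bound by $C\Xi^C(1+|r_c|^{-1})$, and each derivative in a regular parameter multiplies it by $C\Xi^C$.

**Lemma 1.** *Let $b$ be a block of component $g$, let $c\ne b$, and fix $k\ge0$. For small $t\le s$:*

*(a) $\mathrm E[\Xi^k;|e_b|\le t]\lesssim t^2\log(1/t)$, and the logarithm may be omitted if $b$ is fast;*

*(b) $\mathrm E[\Xi^k;|e_b|\le t,|e_c|\le s]\lesssim t^2\log(1/t)\,s^{1/2}$;*

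*(c) $\mathrm E[\Xi^k(1-\tau_g^\circ)w_b^2|e_b|^2]<\infty$.*

*Proof.* By (2), the bound in (a) holds for the SAL mass of every ball of radius $t$. Apply this to $X$, or to $Y$ given $X$, and use the exponential tails. This proves (a), and also (b) when one block is of each type.

Two covariate residuals cannot both be small. If two response residuals are at most $s$, then $D=|(\beta_g^\circ-\beta_j^\circ)^\top X^*|\lesssim s$. A nonconstant scalar affine function of $X$ has a bounded density, so Cauchy–Schwarz gives

$$
\mathrm E[\Xi^k;D\le s]\lesssim s^{1/2}.\tag{5}
$$

Conditioning on $X$ completes (b).

In (c) we integrate under the components $j\ne g$. By (2), $w^2|r|^2$ is locally integrable, and it is bounded away from the origin. For a covariate block, the density of component $j$ is bounded near $e_b=0$. For a response block, the two singularities are at a distance of order $D$, and (2) bounds the integral given $X$ by $C(1+|X|)^k(1+\log^+(1/D))$. This is integrable by (5). ∎

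### A.2. A local representation of the EM step

Write $\sigma(\theta-\theta^\circ)=(z,\varphi)$, where $z\in\mathbb R^p$ collects the slow coefficient matrices. We work on $\mathcal D=\{|z|,|\varphi|\le M\sqrt\ell\}$, for an arbitrary fixed $M$.

An observation with $\Xi\le\ell^2$ is *far* if all $|e_b|>a_n$. It is *near block $b$* if $\ell^{-10}/\sqrt n<|e_b|\le a_n$ and $|e_c|>\ell^{-60}$ for all $c\ne b$. By Lemma 1, the expected number of remaining, *exceptional*, observations is $O(\ell^{-19})$, so we assume there are none.

Let $\mathcal F$ record which observations are far, together with their values. Given $\mathcal F$, the near observations are i.i.d. Their expected number lies between $c\ell^8$ and $C\ell^9$. Conditioning on $\mathcal F$ therefore multiplies expected sums over them by $1+O(\ell^{-4})$.

For $i$ near block $b$, put $\delta_i=\sigma|r_b|/|x_b|$. This is the Euclidean distance from the rescaled $B_b$ to the affine subspace on which the residual vanishes, which we call *pole $i$*. On $\mathcal D$ we have $\delta_i\lesssim\ell^5$. The ball bounds used in Lemma 1 give, at each fixed point of $\mathcal D$ and for $t\ge\rho$,

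$$
\mathrm E\,\#\{\text{slow poles}:\delta_i\le t\}\lesssim t^2,\qquad
\mathrm E\,\#\{\text{fast poles}:\delta_i\le t\}\lesssim t^2/\ell.\tag{6}
$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $\rho'=\sqrt\ell/L$. The *damped step* multiplies the summands of a near observation by $\chi(\delta_i/\rho)$ if its block is slow, and by $\chi(\delta_i/\rho')$ if it is fast. Away from the poles it is the EM step. Finally, let

$$
U_j(z)=\sum_{\text{slow poles}}(\delta_i\vee\rho)^{-j}.
$$

**Lemma 2.** *There are $\mathcal F$-measurable $z_*=o(\sqrt\ell)$, $\Lambda=LI+O(1)$, $c_0=O(\sqrt\ell)$ and bounded matrices $\Gamma,P,Q$, none depending on $M$, such that, with $\psi=\varphi-c_0-Qz$, the damped step on $\mathcal D$ is*

$$
z^+-z=\mathcal W^{-1}\{-\Lambda(z-z_*)+H(z)+\Gamma\psi+E_1\},\qquad\psi^+=P\psi+E_2.\tag{7}
$$

*Here $\mathcal W$ acts on each slow block by its matrix $W$, and the following hold.*

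*(i) $|E_1|+|\nabla E_1|\lesssim1/\ell$, $|E_2|\lesssim L^3/\sqrt\ell$ and $|\nabla E_2|=o(1)$. W.h.p., $\|P\|\le\vartheta<1$ in a fixed norm.*

*(ii) $\|\mathcal W-2\ell I\|\lesssim L+U_2$, $|\nabla\mathcal W|\lesssim1+U_3$ and $|\nabla H|\lesssim1+U_2$. Where all slow $\delta_i\ge\rho$,*

$$
\operatorname{div}H=p+O(U_2/\ell).
$$

*(iii) For each $z$, given $\mathcal F$, we have $\mathrm EU_2\lesssim L$, $\mathrm EU_3\lesssim\rho^{-1}$, $\mathrm EU_2^2\lesssim\rho^{-2}$, $\mathrm EU_3^2\lesssim\rho^{-4}$ and $\mathrm E|H|^2\lesssim L$.*

*(iv) $U_2\lesssim\rho^{-2}$, $|z^+-z|\lesssim L/\sqrt\ell$ and $|\nabla(z^+-z)|=o(1)$.*

*(v) The rescaled coefficients of a fast block satisfy $\varphi_b^+=(2/d_b)\varphi_b+O(1)$.*

*Proof.* **Far observations.** For these, $|r_c|\ge|e_c|/2$ on $\mathcal D$. Put $\varrho=\min(1,\min_c|e_c|)$. For $j=1,2,3,4$, Lemma 1(a) bounds $\mathrm E[\Xi^k\varrho^{-j};\text{far}]$ by a constant times $1$, $\ell^2$, $\ell/a_n$ and $\ell/a_n^2$, respectively. By (R) and the Markov and Chebyshev inequalities, the far parts of the averages behave as follows.

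- After multiplication by $\sigma$, the regular averages and $\langle wxr^\top\rangle$ equal their first-order Taylor polynomials at $\theta^\circ$ up to $O(1/\ell)$ in $C^1(\mathcal D)$.
- The gradient of $\langle wxx^\top\rangle$ on $\mathcal D$ is $O(\ell^{-2})$.
- The Taylor slopes, and $\langle wxx^\top\rangle$ at $\theta^\circ$, differ from their expectations by $o(1)$.

Consider the expected slope of $\langle wxr^\top\rangle$. Derivatives in regular parameters contribute $O(1)$. For a block $c$ of component $j$,

$$
|\partial\tau_g/\partial B_c|\lesssim\Xi\,(1+w_c|e_c|)\min(1-\tau_g^\circ,1-\tau_j^\circ).
$$

By Cauchy–Schwarz and Lemma 1(c), these terms also contribute $O(1)$. In the remaining term, and in $\mathrm E\langle wxx^\top\rangle$, dropping all the conditions for being far except $|e_b|>a_n$ costs $O(\ell a_n^{1/2})$, by Lemma 1(b) summed over dyadic shells. What is left is given by (3).

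The population value of $S$ at $\theta^\circ$ is zero, because $\mathrm E_g[we]=\mathrm E_ge=\alpha$ and $\mathrm E_gv=1$. Restricting to far observations changes it by $o(n^{-1/2})$, by (4) and Lemma 1(b). By the last column of (3), the far part of $\sigma S$ at $\theta^\circ$ is $O(\sqrt{\ell L})$ for slow blocks and $O(\ell)$ for fast blocks.

**Near observations of slow blocks.** By (R), a near observation of any block contributes negligibly in $C^1$, even after multiplication by $\sigma$, to all averages except the two singular averages of its own block. Its contributions to $\langle wxx^\top\rangle$ and $\sigma\langle wxr^\top\rangle$ depend negligibly on the parameters other than $B_b$. We set those parameters to their true values.

For a slow block put $s_i=\ell\tau_{ig}w|r_b|^2$. The two contributions are

$$
\chi(\delta_i/\rho)\frac{s_i}{\delta_i^2}\frac{xx^\top}{|x|^2}
\qquad\text{and}\qquad
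F_i(z)=-\chi(\delta_i/\rho)\,s_i\nabla\log\delta_i.
$$

When $\delta_i\ge\rho/2$, both $\log(1/|r_b|)$ and $\log(1/|e_b|)$ equal $\ell+O(L)$. So (2) and the equation for $\omega'$ give

$$
s_i=\tau_{ig}^\circ+O(L/\ell),\qquad|\nabla s_i|\lesssim1/(\ell\delta_i).\tag{8}
$$

Define $H(z)=z+\sum_iF_i(z)$. Each pole has codimension two, so $\log\delta_i$ is harmonic off the pole. This proves (ii). The moments of $U_j$ in (iii) follow from (6) and independence.

Next we compute $\mathrm E\sum_i\nabla F_i$. Replacing $s_i$ by $\tau_{ig}^\circ$ costs $O(L^2/\ell)$ and turns the expectation into one under component $g$. Under that component, given $x$, the density of $\xi=\sigma e_b$ on the near range is $\{1+O(L/\ell)\}/(\pi n)$. Restoring the exceptional part of the disc $|\xi|\le\sigma a_n$ costs $O(\rho^{-2}\ell^{-19})$. Newton's theorem for a uniform disc gives

$$
\int_{|\xi|\le\sigma a_n}\chi\Big(\frac{|\xi-a|}{\rho|x|}\Big)\frac{\xi-a}{|\xi-a|^2}\,d\xi=-\pi a,\qquad a=z_b^\top x,
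$$

since the part removed by $\chi$ lies inside the disc and is symmetric about $a$. As $\pi_g^\circ\mathrm E_g[xx^\top]=I$, we obtain

$$
\mathrm E[\nabla H(z)\mid\mathcal F]=O(L^2/\ell).\tag{9}
$$

This calculation remains valid with any radius in $[\rho,1]$ in place of $\rho$.

By (4), $\mathrm EH(0)=o(1)$. Hence $\mathrm EH(z)=o(1)$ on $\mathcal D$. The variance of $H(z)$ is $O(\mathrm EU_2)$, which completes (iii).

The summands of $\rho^2U_2$ lie in $[0,1]$, so

$$
\mathrm E\exp(\tfrac12L\rho^2U_2)\le\exp(e^{L/2}\rho^2\,\mathrm EU_2)=O(1).
$$

Also, since $|F_i|\lesssim1/\rho$, Bernstein's inequality gives $P(|H|>CL/\rho)\lesssim\ell^{-cC}$. Take a union bound over a $\rho$-net, which has $O(\ell^p)$ points. Over a distance $\rho$, $U_2$ changes by a factor of at most four, and $H$ changes by $O(\rho(1+U_2))$. Thus $U_2\lesssim\rho^{-2}$, $U_3\lesssim\rho^{-3}$ and $|H|\lesssim L/\rho$ throughout $\mathcal D$.

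Collecting terms, with $c_1=O(\sqrt{\ell L})$ and bounded $A_1,\Gamma$,

$$
z^+-z=\mathcal W^{-1}\{c_1-(LI+A_1)z+\Gamma\varphi+H(z)+E_1\}.\tag{10}
$$

This is $O(L/\sqrt\ell)$. Its gradient is $O(h\rho^{-2}+h^2\rho^{-3}L\sqrt\ell)=O(\kappa^{-2}+L\kappa^{-3})=o(1)$, which proves (iv).

**Fast blocks.** By (6), throughout $\mathcal D$,

$$
\ell\sum_{\text{fast poles}}(\delta_i\vee\rho')^{-2}\lesssim L^2\ell\sum_{\text{fast poles}}(\delta_i(0)\vee\sqrt\ell)^{-2}\lesssim L^3.
$$

This bounds the near part of $W$ and the gradient of the near part of $\sigma S$. The gradient of the near part of $W$ is $O(L^3/\rho')$. At $\theta^\circ$, the near part of $\sigma S$ has mean $o(1)$ by (4) and variance $O(\ell L)$ by (6). Together with (3), this gives

$$
\varphi_b^+=(2/d_b)\varphi_b+c_b'+O(L^3/\sqrt\ell).
$$

Here $c_b'=O(1)$ is $\mathcal F$-measurable and the remainder has gradient $O(L^4/\ell)$. This proves (v).

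**Regular parameters.** In (1), $\sigma S^\top\Delta$ is negligible in $C^1$. The preceding estimates therefore give

$$
\varphi^+=c_2+P\varphi+Q_2z+E,
$$

where $c_2=O(\sqrt\ell)$, $Q_2=O(1)$, and $E$ obeys the bounds claimed for $E_2$.

The matrix $P$ converges to a block triangular matrix. Its diagonal blocks are the $(2/d_b)I$ and the derivative of the population EM map for the regular parameters, with the coefficients held at their true values. That derivative is $I-J_c^{-1}J$, where $J\preceq J_c$ are the observed-data and complete-data Fisher information matrices (Dempster et al., 1977). Its eigenvalues lie in $[0,1)$ provided $J$ is nonsingular.

To verify nonsingularity, suppose that a directional derivative $\partial$ of the density in the regular parameters vanishes. The SAL characteristic function is the rational function $\hat f(u)=(1-\mathrm i\alpha^\top u+u^\top\Sigma u/2)^{-1}$. Fourier transformation in $y$ gives

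$$
\sum_ge^{\mathrm iu^\top\beta_g^\top x^*}\,\partial\{\pi_gf_{X|g}(x)\hat f_{Y|g}(u)\}=0.
$$

For almost every $x$, the frequencies $\beta_g^\top x^*$ are distinct. Such exponentials are linearly independent over the rational functions, so every term vanishes. Transforming in $x$ gives $\partial\{\pi_g\hat f_{X|g}\hat f_{Y|g}\}=0$, which forces the direction to be zero.

Finally, put $c_0=(I-P)^{-1}c_2$, $Q=(I-P)^{-1}Q_2$, $\Lambda=LI+A_1-\Gamma Q$ and $z_*=\Lambda^{-1}(c_1+\Gamma c_0)$. Then (10) becomes (7), with $E_2=E-Q(z^+-z)$. ∎

### A.3. A volume lemma

**Lemma 3.** *Let $\mathcal B\subset\mathbb R^p$ be a ball and $\mathcal B'$ its $1$-neighbourhood. Let $\Psi_0,\dots,\Psi_{m-1}$ be bi-Lipschitz homeomorphisms of $\mathbb R^p$, with Jacobians $J_k\le2$ and $|\Psi_k^{-1}u-u|\le1/2$ on $\mathcal B$. Let $0\le\lambda m\le C$ and $0<\eta<1/4$.*

*For $k\le m$, let $\mathcal K_k$ be measurable sets, and let $\varepsilon_k\ge0$ satisfy $\sum_k\int_{\mathcal B'}\varepsilon_k\le\eta^2$. Suppose that, for almost every $u\in\mathcal B'$ with $\varepsilon_k(u)<1$:*

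1. *if $k<m$, then $|\Psi_ku-u|\le\varepsilon_k(u)$;*
2. *if $k<m$ and $u\notin\mathcal K_k$, then $|\log J_k(u)-\lambda|\le\varepsilon_k(u)$;*
3. *if $u\in\mathcal K_k$, then $k<m$ and $\Psi_ku\in\mathcal K_{k+1}$.*

*Stop the orbit $u_{k+1}=\Psi_ku_k$ at its first entrance to $\mathcal K_k$, or at time $m$. Outside a set of starting points $u_0\in\mathcal B$ of measure $O(\eta)$, the stopped orbit stays in $\mathcal B'$ and has $\sum_k\varepsilon_k(u_k)\le\eta$, including its last point. The starting points whose orbits avoid every $\mathcal K_k$ have measure $e^{-\lambda m}|\mathcal B|+O(\eta)$.*

*Proof.* Let $A_k$ be the set of $u_0\in\mathcal B$ with $u_j\notin\mathcal K_j$ for $j<k$ and $\sum_{j<k}\varepsilon_j(u_j)\le\eta$. On $A_k$, the injective map $u_0\mapsto u_k$ moves points by at most $\eta$ and has Jacobian at least $e^{\lambda k-\eta}$. Hence

$$
\sum_k\int_{A_k}\varepsilon_k(u_k)\,du_0\le e^\eta\eta^2,
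$$

and Markov's inequality proves the first claim. The image of $A_m$ lies within $\eta$ of $\mathcal B$, which gives the upper bound in the second claim.

For the lower bound, run the orbit backwards from points $u_m\in\mathcal B$ at distance more than $\eta$ from the boundary. Let $A'_k$ consist of those with $u_j\notin\mathcal K_j$ for $k\le j\le m$ and $\sum_{j\ge k}\varepsilon_j(u_j)\le\eta$. On $A'_{k+1}$ we have $u_k\in\mathcal B'$, and $u_m\mapsto u_k$ has Jacobian at least $e^{-\lambda m-\eta}/2$. Therefore

$$
\sum_k\int_{A'_{k+1}}\varepsilon_k(u_k)\,du_m=O(\eta^2).
$$

By condition 3, a point of $A'_{k+1}$ can fail to lie in $A'_k$ only because its sum exceeds $\eta$. Thus $|A'_0|\ge|\mathcal B|-O(\eta)$. The map $u_m\mapsto u_0$ sends $A'_0$ into the surviving part of $\mathcal B$, with Jacobian at least $e^{-\lambda m-\eta}$. ∎

### A.4. Proof of Proposition 1

Fix $\varphi^{(0)}/\sqrt\ell$ and a ball $\mathcal B\subset\mathbb R^p$, and consider the starts $z^{(0)}\in z_*+\sqrt\ell\,\mathcal B$. Outside an event of arbitrarily small probability, the random constants above are bounded, and $M$ can be chosen so that all points used below lie in $\mathcal D$. We translate $z$ so that $z_*=0$. If $N=0$, there is no $z$, and Steps 2 and 3 are omitted.

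**Step 1: reduction to the slow coefficients.** By Lemma 2(v), $\varphi_b^{(k)}=(2/d_b)^k\varphi_b^{(0)}+O(1)$ in every fast block, uniformly in $k$ and in the slow start. These points are covered by $O(\log L)$ deterministic balls of radius $\rho'$. By (6), the probability that a fast pole comes within $\rho'$ of these balls is $O(L^{-2}\log L)$. So w.h.p. the fast damping is never active.

Extend $z^+-z$ and $E_2$ beyond $\mathcal D$ by composing with the projection onto this convex set. Both extensions have Lipschitz constant $o(1)$. Initially $\psi=g_0(z)$ with $g_0$ affine. Composing with another projection, which leaves the starts unchanged, makes $|g_0|\lesssim\sqrt\ell$ everywhere. Define recursively

$$
\Phi_k(z)=z^+(z,g_k(z)),\qquad g_{k+1}=\{Pg_k+E_2(\cdot,g_k)\}\circ\Phi_k^{-1}.
$$

By induction, after slightly increasing $\vartheta<1$,

$$
\operatorname{Lip}(\Phi_k-\mathrm{id})=o(1),\qquad
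\operatorname{Lip}g_k\lesssim\vartheta^k+o(1),\qquad
|g_k|\lesssim\vartheta^k\sqrt\ell+L^3/\sqrt\ell.\tag{11}
$$

In particular, each $\Phi_k$ is a bi-Lipschitz homeomorphism. The damped orbits satisfy $z^{(k+1)}=\Phi_k(z^{(k)})$ and $\psi^{(k)}=g_k(z^{(k)})$.

**Step 2: capture by a pole.** Let $\mathcal K$ be the set of $z$ with $\delta_i(z)<2\rho$ for some slow pole $i$. Call such a point *simple* if $i$ can be chosen so that $\tau_{ig}^\circ\ge1/2$ and, with observation $i$ deleted from the sums, $U_2\le\ell^{1/4}$ and $|H|\le\ell^{1/4}$. For each $z$, given $\mathcal F$,

$$
P(z\in\mathcal K)\lesssim\rho^2,\qquad P(z\in\mathcal K,\ z\text{ not simple})\lesssim\rho^2L\ell^{-1/4}.\tag{12}
$$

For the conditions on $U_2$ and $H$, this follows from (6), independence and Lemma 2(iii). The expected number of poles with $\delta_i<2\rho$ and $\tau_{ig}^\circ<1/2$ is at most twice the expected number with $\delta_i<2\rho$ that come from components $j\ne g$. The density of such a component near the pole is bounded for a covariate block. For a response block it is $O(L)$, given $X$, unless $D<1/\ell$. By (5), the expected number is $O(\rho^2\ell^{-1/2})$, which proves (12).

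Now suppose that $z$ is within $O(L\rho)$ of a simple point with pole $i$, and that $\delta_i<2\rho$, $|z|\lesssim\sqrt\ell/L^2$ and $|\psi|\lesssim1$. All other slow poles are at distance at least $\ell^{-1/8}/2$, and the deleted sums remain $O(\ell^{1/4})$.

For the undamped step, write $W=W_0+axx^\top$ and $S=S_0+axr^\top$ in the block of $i$, where $a=\tau_{ig}w/n$. By (7), $W_0=2\ell\{I+o(1)\}$ and $\sigma|W_0^{-1}S_0|\lesssim h\sqrt\ell/L$. The other slow blocks move by $O(h\sqrt\ell/L)$. The equation $W\Delta=S$ gives

$$
r^+=\frac{r-S_0^\top W_0^{-1}x}{1+ax^\top W_0^{-1}x},\qquad
\Delta=W_0^{-1}\{S_0+ax(r^+)^\top\}.
$$

As long as $|r|\gtrsim n^{-A}$, (2) shows that $\tau_{ig}\ge1/3$ and that $s_i$ is bounded below. Thus $ax^\top W_0^{-1}x\ge y:=ch/\delta_i^2$ for a constant $c>0$. Since $\delta_i\sqrt\ell/L\le2\kappa/L\to0$,

$$
\delta_i^+\le\frac{\delta_i+Ch\sqrt\ell/L}{1+y}\le\delta_i\,\frac{1+y/2}{1+y},\qquad|z^+-z|\lesssim\rho.\tag{13}
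$$

While $y\le1$, each step decreases $\delta_i^2$ by at least $ch/4$, so this stage lasts $O(\kappa^2)$ steps. Once $y\ge1$, (13) gives $y^+\ge\max(16y/9,\,y^2/4)$. Hence the safeguard is triggered within $O(L)$ steps.

The assumptions persist during these steps. Indeed, $z$ moves by $O(L\rho)$ in total, and observation $i$ still contributes negligibly to the values of the other averages. Also $\sigma S^\top\Delta=\sigma\Delta^\top W\Delta$ stays negligible, because $|\Delta^\top x|\le2|r|$. So the recursion for $\psi$ and Lemma 2(v) continue to hold.

Under the same assumptions, the *damped* step keeps $z$ in $\mathcal K$. If $\delta_i\ge\rho$, this follows from (13). If $\delta_i<\rho$, the step has length $O(h\sqrt\ell/L+h/\rho)=o(\rho)$.

**Step 3: the surviving volume.** Put

$$
R_k=\sqrt\ell\,(1-hL)^k,\qquad M_k=\sqrt\ell\,(I-h\Lambda)^k.
$$

Let $k_1$ be the first index with $R_k\le\sqrt\ell/L^2$, and $m$ the first with $R_k\le L^{-1/4}$. Then

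$$
hk_1\lesssim\frac{\log L}{L},\qquad hm\to\frac12.
$$

For $k\le m$, we have $\|M_k\|\lesssim R_k$ and $\|M_k^{-1}\|\lesssim1/R_k$.

We apply Lemma 3 with $\Psi_k=M_{k+1}^{-1}\Phi_kM_k$, $\mathcal K_k=M_k^{-1}\mathcal K$ and $\lambda=hp$. The requirements on $J_k$ and $\Psi_k^{-1}$ follow from (11) and Lemma 2(iv). At $z=M_ku$ with $u\in\mathcal B'$, (7) gives

$$
|\Psi_ku-u|\lesssim h^2L(L+U_2)+h(|H|+|g_k|+1/\ell)/R_k.\tag{14}
$$

Next differentiate (7) and expand the log-determinant. The term $-h\operatorname{tr}\Lambda$ cancels against $\log\det(I-h\Lambda)$, leaving $h\operatorname{div}H$. So, almost everywhere outside $\mathcal K_k$,

$$
\begin{aligned}
|\log J_k-hp|\lesssim{}&h^2(L+U_2)^2+h\operatorname{Lip}g_k\\
&+h^2(1+U_3)(LR_k+|H|+|g_k|+1).
\end{aligned}\tag{15}
$$

Let $\varepsilon_k(u)$ be a suitable constant times the sum of the right sides of (14) and (15). Add $1$ if $z\in\mathcal K$ and either $k<k_1$, $k=m$, or $z$ is not simple. Conditions 1 and 2 of Lemma 3 then hold, and condition 3 follows from Step 2 and (11).

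The points $M_ku$ are $\mathcal F$-measurable. After bounding $g_k$ by (11), we may therefore use Lemma 2(iii) and (12). Summed over $k\le m$, the conditional expectations are bounded as follows.

- The terms in (14) give $O(hL^2+L^{-1/4})$, since $\sum_kh/R_k\lesssim L^{-3/4}$.
- The terms in (15) give $O(\kappa^{-1}+\sqrt L\,\kappa^{-2})+o(1)$. Here we use $\sum_khLR_k\lesssim\sqrt\ell$ and $\mathrm E[U_3|H|]\lesssim\rho^{-2}\sqrt L$.
- The added indicators give $O(\kappa^2L^{-1}\log L+\kappa^2L\ell^{-1/4})$.

All three tend to zero, so w.h.p. Lemma 3 applies with some $\eta=\eta_n\to0$. The orbits that avoid $\mathcal K$ up to time $m$ have starting measure

$$
e^{-hpm}|\mathcal B|+o(1)=e^{-N}|\mathcal B|+o(1).
$$

Apart from a set of measure $o(1)$, every other orbit first enters $\mathcal K$ at a simple point, at a time $k\ge k_1$ and with $|z|\lesssim R_k$. Before that time it is an EM orbit whose residuals are all $\gtrsim\rho/\sigma\gg n^{-A}$. Step 2 then gives $k\le T_n\le k+O(L)$.

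For $t<1/2$, the same argument with $\lfloor t\log n\rfloor$ in place of $m$ gives the surviving fraction $e^{-2Nt}$. The delay $O(L)$ is $o(\log n)$ and does not affect this limit.

**Step 4: the survivors converge.** Put $\rho_1=L^{-1/10}$. By (6), w.h.p. no slow pole lies within $2\rho_1$ of the $\mathcal F$-measurable centre $z=0$. On this event, $\nabla H(0)$ is unchanged if the damping radius is increased to $\rho_1$. It then has mean $o(1)$ by (9) and variance $O(\rho_1^{-2})$ by (6). Together with (6) and Lemma 2(iii), this gives

$$
|H(0)|\lesssim\sqrt L,\qquad|\nabla H(0)|+U_3(0)\lesssim\rho_1^{-1},\qquad U_2(0)\lesssim L.
$$

By (8), the oscillation of $\nabla H$ on $|z|\le L^{-1/5}$ is $O(L^{-1/5}U_3(0)+LU_2(0)/\ell)=o(1)$. Consequently, on $\mathcal C=\{\max(|z|,\|\psi\|)\le L^{-1/5}\}$,

$$
\frac{\partial z^+}{\partial z}=(1-hL)I+O(h\sqrt L),\qquad
\frac{\partial z^+}{\partial\psi}=O(h),\qquad|z^+(0,0)|\lesssim h\sqrt L.
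$$

With Lemma 2(i), these bounds show that the step is a contraction in the maximum norm, with factor $1-hL/2$, and maps $\mathcal C$ into itself. Let $\hat\theta_n$ be its fixed point.

By (11), apart from a set of measure $o(1)$, the survivors of Step 3 are in $\mathcal C$ at time $m$. They converge to $\hat\theta_n$ without activating the damping or the safeguard.

By Lemma 2(v), the rescaled fast coefficients of $\hat\theta_n$ are $O(1)$. So w.h.p. no damping is active near $\hat\theta_n$, and the likelihood is finite and continuous there. All nearby EM orbits converge to $\hat\theta_n$ with nondecreasing likelihood, so it is a local maximum.

**Step 5: random starts.** Let $I_n(u)$ be the indicator of one of the events in Proposition 1 for the start $\theta^\circ+u/\sqrt n$, and let $q$ be its claimed limit. For $t\ge1/2$, the limit for $\{T_n>t\log n\}$ follows by monotonicity from the cases $t<1/2$ and $T_n=\infty$.

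Write $u=(u_1,u_2)$, where $u_1$ is the slow part. Since $z_*/\sqrt\ell\to0$, we have proved that

$$
\int_{\mathcal B}I_n(u_1,u_2)\,du_1\to q|\mathcal B|
$$

in probability, for every ball $\mathcal B$ and every $u_2$. When $N=0$, this reads $I_n(u_2)\to q$.

Fubini's theorem, bounded convergence and approximation in $L^1$ give $\int I_n\phi\to q\int\phi$ in probability for every integrable $\phi$. As $0\le I_n\le1$, the convergence is uniform over compact subsets of $L^1$. The translates of the density of $Z$ by vectors in a closed ball form such a subset. Since $\sqrt n(\tilde\theta_n-\theta^\circ)$ is tight, the conditional probability given the data converges in probability to $q$. Taking expectations completes the proof. ∎
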